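# Feasibility Thresholds of Nonnegative SUMCOR Multiview Canonical Correlation Analysis for White Gaussian Views

Claude

*Autonomous unpublished manuscript*

*Abstract*— Structured sum-of-correlations (SUMCOR) canonical correlation analysis extracts $K$ uncorrelated components from each of several views while imposing prior structure, such as nonnegativity, on the loadings. Kanatsoulis, Fu, Sidiropoulos and Hong state a Karush-Kuhn-Tucker (KKT) guarantee for this problem under a condition that lets $K$ grow linearly with the data dimensions. We determine how far any such guarantee can reach under nonnegativity when each view consists of $L$ samples of $M$ independent Gaussian features. If $L/M$ tends to a finite limit above $1/2$, the largest $K$ for which a feasible point, or a KKT point, exists is of order $\sqrt{M\ln M}$ with high probability. If $L/M\to\infty$, it is

$$(2+o(1))\sqrt{\frac{M\ln M}{\ln\min\{L/M,\ \ln^2M\}}}.$$

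Thus more samples lower the threshold, although the population problem admits $M$ components. In the second regime the transition is all-or-nothing. For a fixed number of views that share $K$ features, asymptotically all correlation can be captured below the threshold, and nothing is feasible above it.

*Index Terms*— Canonical correlation analysis, SUMCOR, nonnegativity, feasibility, random cones, sharp threshold

## I. INTRODUCTION

Canonical correlation analysis (CCA) finds correlated low-dimensional representations of entities observed in several feature spaces, called views [1], [2]. Within each view, the extracted components must have unit sample variance and zero sample correlation. This whitening constraint stops the method from returning the same component repeatedly.

Applications often also ask for nonnegative loadings, so that each component is a weighted average of features [3], [4]. Kanatsoulis et al. [5] developed a scalable penalty-dual decomposition (PDD) algorithm that combines exact whitening with structural regularizers, and they list nonnegativity among the structures covered. Their Proposition 1 asserts Robinson's regularity condition whenever the number of samples and the average number of features are at least $(K+1)/2$. Their Proposition 2 concludes that every limit point is a KKT point.

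That regularity argument examines only the equality constraints. With nonnegativity, one must first ask whether a feasible point exists. Geometrically, the cone generated by the features must contain $K$ mutually orthogonal unit vectors. Independent features look like a favorable case, since in the population they are themselves $M$ orthogonal vectors. We show that the sample problem behaves very differently, however large the sample is.

**Contributions** We consider views with $L$ samples of $M$ independent Gaussian features, where $M\to\infty$.

• **A Square-Root Limit.** By a theorem of Wendel [6], $L$ components are feasible when $L/M$ tends to a limit below $1/2$. We show that for every finite limit above $1/2$ the maximum drops to $\Theta(\sqrt{M\ln M})$. Beyond this order, the whitening error is bounded away from zero for all nonnegative loadings.

• **A Sharp Threshold for Tall Views.** When $L/M\to\infty$, at any rate, we find the maximum including its leading constant. It decreases with $L$ until $L=M\ln^2M$ and then stays at $(1+o(1))\sqrt{2M\ln M/\ln\ln M}$.

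• **Consequences for SUMCOR.** Almost surely, KKT points exist exactly when the problem is feasible. For a fixed number of tall views sharing $K$ features, nonnegativity costs a vanishing fraction of the correlation whenever $K$ is a constant factor below the threshold.

## II. BACKGROUND

### A. Nonnegative SUMCOR

Given views $X_1,\dots,X_I\in\mathbb R^{L\times M}$, the nonnegative instance of the problem in [5] is

$$\max_{\{Q_i\}}\ \sum_{i\ne j}\mathrm{Tr}(Q_i^\top X_i^\top X_jQ_j)\quad\text{s.t.}\quad Q_i^\top X_i^\top X_iQ_i=I_K,\ \ Q_i\ge0, \tag{1}$$

where $Q_i\in\mathbb R^{M\times K}$ and the inequality is entrywise. For $X=[x_1,\dots,x_M]$, let $K^\star(X)$ be the largest size of an orthonormal set in $\mathrm{cone}(X)=\{Xq:q\ge0\}$. Problem (1) is feasible exactly when $K\le\min_iK^\star(X_i)$.

### B. Model and Notation

Throughout, $X$ has independent $N(0,1/L)$ entries. The number $K^\star$ depends only on $X^\top X$ and is unchanged by positive rescaling of the features. The model therefore also covers centered data formed from $L+1$ samples of independent Gaussian features with arbitrary means and positive variances.

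We let $M\to\infty$ with $L=L(M)$, and "w.h.p." means with probability tending to one. Define

$$r=\max\{(M/L)^{1/4},(\ln M)^{-1/2}\},\qquad \kappa=\sqrt{\frac{M\ln M}{\ln(1/r)}}. \tag{2}$$

We use $\kappa$ only when $L/M\to\infty$. It is then the threshold displayed in the abstract.

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_1$ for the entrywise $\ell_1$ norm, and $\|P\|_{1,2}^2=\sum_j\|P(j,:)\|_1^2$. Columns of a matrix carry the corresponding lowercase letter, and $J=\mathbf 1\mathbf 1^\top$. Standard Gaussian concentration, Bernstein, net and random-matrix norm bounds are used as in [7].

### C. Challenges and Prior Art

Cone-constrained CCA goes back at least to Tenenhaus [8], and algorithms with nonnegative loadings appear in [3]–[5]. Rupnik et al. [9] proved that unstructured SUMCOR is NP-hard, but feasibility there is only a rank condition. Faces, angles and intrinsic volumes of Gaussian cones have been studied in detail [10]–[12]. We know of no earlier estimate of $K^\star$ for a Gaussian cone that does not fill the space.

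We use three published results.

* *Wendel* [6]: $\mathrm{cone}(X)\ne\mathbb R^L$ with probability $2^{1-M}\sum_{i<L}\binom{M-1}{i}$.
* *Gordon* [13], specialized to the orthant: with probability at least $1-e^{-t^2/2}$, every $q\ge0$ satisfies $\sqrt L\|Xq\|\ge(\sqrt{L-1}-\sqrt{M/2}-t)\|q\|$.
* *Talagrand* [14]: an optimal quadratic coupling of $z\sim N(0,I_L)$ and $z'\sim\nu$ satisfies $\mathbb E\|z-z'\|^2\le2\,\mathrm{KL}(\nu\,\|\,N(0,I_L))$.

Counting variables does not predict the answer, because there are $MK$ unknowns and only about $K^2/2$ equations. Our upper bounds use Maurey's sampling method [15] to show that the effective entropy of the loadings is only of order $M\ln M$.

The construction must extract all of this entropy. It borrows the Gaussian feedback recursion of Schalkwijk and Kailath [16] and the idea of a final phase that corrects rare errors [17]. It is also related to successive refinement in sparse regression codes [18]. Lemma 2 below is a version of Wyner's soft covering principle [19].

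## III. PROPOSED CONSTRUCTION

### A. First Step: Obtuse Frames

A classical property of Stieltjes matrices lets us replace the orthogonality equations by inequalities.

**Lemma 1** *Suppose that $G$ has linearly independent columns in $\mathrm{cone}(X)$ with pairwise nonpositive inner products. Then $G(G^\top G)^{-1/2}$ has orthonormal columns in $\mathrm{cone}(X)$.*

*Proof:* Write $G^\top G=\|G\|^2(I-N)$. Then $N\ge0$ entrywise and $\|N\|<1$. The power series of $(1-x)^{-1/2}$ has positive coefficients, so $(G^\top G)^{-1/2}\ge0$. ∎

In units of $L^{-1/2}$, the inner products of raw features have order one and random signs. We will shift all of them downward by an amount of order $\sqrt M/K$, and then reduce their fluctuations below that shift. The next lemma allows us to treat a fresh feature as if it had a prescribed bias.

**Lemma 2** *Let $0<\epsilon<1$. Suppose that nonzero vectors $\mu_1,\dots,\mu_K$ satisfy $\|\mu_a\|^2\le2(1-\epsilon)\ln K$ and $|\langle\mu_a,\mu_b\rangle|\le\rho\|\mu_a\|$ for $a\ne b$. An optimal coupling of $z\sim N(0,I_L)$ and $z'\sim\frac1K\sum_aN(\mu_a,I_L)$ satisfies*

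$$\mathbb E\|z-z'\|^2\le2\rho(1+\sqrt{2\ln K})+2K^{-\epsilon^3}/\epsilon .$$

*Proof:* Put

$$\ell_a(z)=\exp(\langle\mu_a,z\rangle-\|\mu_a\|^2/2). \tag{3}$$

The relative entropy is the average over $a$ of $\mathbb E\ln(\frac1K\sum_b\ell_b(z'))$ with $z'\sim N(\mu_a,I_L)$. Let $y=\langle\mu_a,z'\rangle/\|\mu_a\|$. For $b\ne a$, Gaussian integration gives $\mathbb E[\ell_b\mid y]\le e^{\rho|y|}$. By conditional Jensen and $\ln(1+x)\le x^\epsilon/\epsilon$, the $a$th term is at most

$$\mathbb E\ln(e^{\rho|y|}+\ell_a/K)\le\rho\,\mathbb E|y|+\epsilon^{-1}K^{-\epsilon}e^{\epsilon(1+\epsilon)\|\mu_a\|^2/2}.$$

Now use the bound on $\|\mu_a\|$ and Talagrand's inequality. ∎

### B. The Four Stages

Fix $0<\epsilon\le1/100$, assume $L\ge M/2$, and set

$$K=\left\lfloor\sqrt{\frac{(1-11\epsilon)M\ln M}{\ln(1/r)+2/\epsilon}}\right\rfloor . \tag{4}$$

For large $M$ we have $\sqrt M\le K\le\sqrt{M\ln M}$. We build an $L\times K$ matrix by adding nonnegative multiples of features $x_j$ to its columns. A feature is *fresh* if it has not been examined before. Write $z_j=\sqrt Lx_j$.

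To *select along* a unit vector $v$ means to take two fresh features and keep the one with the larger inner product with $v$. The kept vector is $z_j=z^\perp+\omega v$. Here $z^\perp$ is standard Gaussian on $v^\perp$, and $\omega$ is independent of it, sub-Gaussian, and has mean $1/\sqrt\pi$.

**Stage 1 (shift).** Let $X_0=[x_1,\dots,x_K]$, $\bar x=X_0\mathbf 1/\|X_0\mathbf 1\|$ and $s_0=\lfloor\epsilon M/(2K)\rfloor$. Start from $\sqrt{1-\epsilon}\,X_0$. To each column add $s_0$ features selected along $-\bar x$, each with weight $\sqrt{\epsilon/s_0}$.

Let $H_0$ be the matrix that would result if the $\bar x$-coordinate of each selected $z_j$ were replaced by an independent standard normal. Then $H_0$ has independent $N(0,1/L)$ entries, and $H_0-\sqrt{1-\epsilon}\,X_0$ is independent of $X_0$.

**Stage 2 (feedback).** Set $\sigma_0=n_0=1$, $\eta_1=1$, and $\eta_t=\epsilon$ for $t\ge2$. For $t\ge1$ define positive numbers by

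$$\sigma_t^2=\epsilon(1-\epsilon)^{t-1},\qquad n_t^2=n_{t-1}^2+\eta_t\sigma_t^2,\qquad w_t^2=n_t-n_{t-1}.$$

These satisfy

$$1\le n_t\le1+\epsilon,\qquad w_t^2\ge\frac{\eta_t\sigma_t^2}{2+2\epsilon},\qquad \sigma_t^2=(1-\eta_t)^2\sigma_{t-1}^2+n_t^2-n_{t-1}^2. \tag{5}$$

Let $T$ be the first index with $\sigma_T\le\sigma_*:=\epsilon^2r^{1+\epsilon}$, and put $n=n_T$. Set

$$s_1=\left\lceil\frac{K}{\epsilon\ln M}\right\rceil,\qquad s_t=\left\lceil\frac{(1+5\epsilon)\epsilon K}{2\ln M}\right\rceil\quad(t\ge2).$$

We maintain the following auxiliary matrices, with $R_0=V_0$:

$$H_t=H_{t-1}+w_t\Xi_t,\qquad V_t=\sqrt L(H_t^\top H_t-n_tI_K),$$

$$R_t=(1-\eta_t)R_{t-1}+V_t-V_{t-1},\qquad D_t=-\frac{\eta_tH_{t-1}R_{t-1}}{2n_{t-1}\sqrt L}. \tag{6}$$

Round $t=1,\dots,T$ produces $\Xi_t$ as follows. Let $\mu_a$ be column $a$ of $\sqrt LD_t/(w_t\sqrt{s_t})$. For each of $Ks_t$ fresh indices $j$, independently draw a uniform label $a_j\in\{1,\dots,K\}$ and a vector $\xi_j\sim N(0,I_L)$. Put $z_j'=\mu_{a_j}+\xi_j$.

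Generate the actual $z_j$ from $z_j'$ by an optimal coupling of this mixture with $N(0,I_L)$, chosen measurably in the means. Conditionally on the past, the $z_j$ are independent standard Gaussians. Hence $X$ has the required law.

Let $N_a$ count the labels equal to $a$. Add each actual feature $x_j$ to column $a_j$ with weight $w_t/\sqrt{N_{a_j}}$. Column $a$ of $\Xi_t$ is $(N_aL)^{-1/2}\sum_{a_j=a}\xi_j$, or an independent $N(0,I_L/L)$ vector if $N_a=0$. Thus $\Xi_t$ has independent $N(0,1/L)$ entries and is independent of the past.

**Stage 3 (sharing).** This stage is performed only if $L<M\ln^2M$. Put

$$m=\lfloor\epsilon M\rfloor,\qquad U=-\frac{H_TR_T}{2n},\qquad\lambda^2=\frac{10K\sigma_T^2}{\ln M},\qquad\mu_a=u_a/\lambda.$$

Take $m$ fresh features. Add each of them to every column $a$, with weight $\lambda\ell_a(z_j)/m$, where $\ell_a$ is given by (3).

**Stage 4 (repair).** Let $G$ be the current matrix and $\delta_*=\epsilon/(8\sqrt{\ln M})$. Let $\Theta$ have zero diagonal and off-diagonal entries $(\sqrt L\langle g_a,g_b\rangle+\delta_*)_+$. Define

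$$v_a=-\tfrac12G(G^\top G)^{-1}\Theta(:,a),\qquad\mathcal A=\{a:\|\Theta(:,a)\|^2\le K/\ln^6M\}.$$

Discard the columns outside $\mathcal A$. For $a\in\mathcal A$ with $v_a\ne0$, add to column $a$ a total of $s=\lfloor\epsilon M/(4K)\rfloor$ features selected along $v_a/\|v_a\|$, each with weight $\sqrt\pi\|v_a\|/s$. Finally, apply Lemma 1.

There are enough features for all four stages. Since $T-1\le1+(2/\epsilon)\ln(1/\sigma_*)$, Stage 2 uses at most

$$(1+o(1))\frac{K^2}{\ln M}\left[\frac1\epsilon+(1+5\epsilon)\left(\frac\epsilon2+\ln\frac1{\sigma_*}\right)\right]\le(1+7\epsilon)\frac{K^2}{\ln M}\left(\ln\frac1r+\frac2\epsilon\right)\le(1-4\epsilon)M.$$

The other stages use at most $K+2.5\epsilon M$.

## IV. THRESHOLD ANALYSIS

We first record what the construction achieves. The proof is in Appendix A.

**Proposition 1** *Fix $0<\epsilon\le1/100$, let $L\ge M/2$, and let $K$ be as in (4). W.h.p. there are a set $\mathcal A\subseteq\{1,\dots,K\}$ of size $(1-o(1))K$ and orthonormal vectors $g_a\in\mathrm{cone}(X)$, $a\in\mathcal A$, such that $\sum_{a\in\mathcal A}\|g_a-x_a\|^2\le4\epsilon K$.*

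For the converse we need uniform control of the sampling noise $W=\sqrt L(X^\top X-I_M)$. The following lemma is proved in Appendix B.

**Lemma 3** *There are absolute constants $c_0,C_0>0$ with the following property. Let $L\ge M/2$ and $K\le M$, fix an integer $k\ge1$, and put $h=\sqrt{M\ln M}$. W.h.p., every $P\in\mathbb R^{M\times K}$ with at most $k$ nonzero entries per row satisfies*

$$\|P^\top WP\|_1\ge c_0\Big(\sum_a\|p_a\|\Big)^2-C_0\sqrt k\,h\|P\|_{1,2}^2, \tag{7}$$

*and all $E,F\in\mathbb R^{M\times K}$ satisfy*

$$\|E^\top WF\|_1\le C_0\Big[K\|E\|_F+\big(K/\sqrt k+\sqrt k\,h\big)\|E\|_{1,2}\Big]\|F\|_{1,2}. \tag{8}$$

In the proportional regime, this rules out even approximate whitening.

**Proposition 2** *Let $L/M\to\gamma\in(1/2,\infty)$. There is a constant $\Lambda=\Lambda(\gamma)$ such that, w.h.p., every $Q\ge0$ with $K\ge\Lambda\sqrt{M\ln M}$ columns has $\|Q^\top X^\top XQ-I_K\|_F>1/2$.*

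*Proof:* By deleting columns, we may take $K=\lceil\Lambda h\rceil$. W.h.p. $\|X\|\le4$, and Gordon's theorem gives $\|Xq\|\ge c_1\|q\|$ for all $q\ge0$, where $c_1=c_1(\gamma)>0$.

Suppose that $Q\ge0$ has whitening error at most $1/2$. Then $\|q_a\|\ge1/6$ for all $a$, and

$$\|Q\|_{1,2}^2=\|Q^\top Q\|_1=\|Q\mathbf 1\|^2\le C_1K,\qquad C_1=3/(2c_1^2).$$

Consequently,

$$\|Q^\top WQ\|_1\le\sqrt L\,(3/2+C_1)K=o(K^2). \tag{9}$$

Let $P$ retain the $k$ largest entries of each row of $Q$, and let $E=Q-P$. Each entry of $E$ is at most $1/k$ of the corresponding row sum of $Q$, so $\|E\|_F^2\le C_1K/k$. For large $k$ this gives $\sum_a\|p_a\|\ge K/7$. Apply (7) and (8) to $Q^\top WQ=P^\top WP+E^\top WQ+P^\top WE$ to obtain

$$\frac{\|Q^\top WQ\|_1}{K^2}\ge\frac{c_0}{49}-\frac{4C_0C_1}{\sqrt k}-\frac{3C_0C_1\sqrt k}{\Lambda}.$$

Choosing first $k$ and then $\Lambda$ large contradicts (9). ∎

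In this range $\|XQ-G\|_F>1/5$ for every $Q\ge0$ and every $G$ with orthonormal columns. The primal residual test in Algorithm 1 of [5] therefore fails permanently once its tolerance falls below $1/25$.

For tall views, nonnegativity forces the supports of the loadings to be almost disjoint. This yields the exact constant.

**Proposition 3** *If $L/M\to\infty$, then $K^\star(X)\le(1+\epsilon)\kappa$ w.h.p. for every fixed $\epsilon>0$.*

*Proof:* Let $K=\lceil(1+\epsilon)\kappa\rceil$, so that $K\le h$ for large $M$. We work on the event that Lemma 3 holds with $k=1$ and that $\|X^\top X-I_M\|\le\zeta:=3\sqrt{M/L}$. Suppose that $Q$ is feasible. We first replace $Q$ by a member of a small finite family, and then exclude every member.

Feasibility gives $\|Q^\top Q-I_K\|\le2\zeta$. Since $Q\ge0$, it follows that

$$\|Q\|_{1,2}^2\le2K,\qquad\sum_{a\ne b}\langle q_a,q_b\rangle\le4\zeta K,\qquad\|Q^\top WQ\|_1\le6\zeta\sqrt LK\le18rhK.$$

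For a nonnegative row $y$ with sum $S$ and maximum $y_{\max}$,

$$\sum_{a\ne b}y_ay_b\ge S(S-y_{\max})\ge(S-y_{\max})^2.$$

Keeping only one largest entry in each row therefore changes $Q$ by at most $\sqrt{4\zeta K}\le r\sqrt{12K}$ in $\|\cdot\|_{1,2}$. Round the kept entries down to multiples of $r\sqrt{K/M}$, and call the result $P$. Then $0\le P\le Q$ and $\|Q-P\|_{1,2}\le5r\sqrt K$. By (8),

$$\|P^\top WP\|_1\le CrhK \tag{10}$$

for an absolute constant $C$. Since $\|q_a\|\ge3/4$, at least $K'=\lceil(1-400r^2)K\rceil$ columns of $P$ have norm at least $1/2$.

We also have $\|P\|_1\le\sqrt{2MK}$, so the integer multiples defining $P$ sum to at most $2M/r$. Thus $P$ belongs to a deterministic family of size at most

$$K^M(3e/r)^M=\exp\big((\tfrac12+o(1))M\ln M\big). \tag{11}$$

Fix a member of this family and $K'$ of its columns of norm at least $1/2$. Their supports are disjoint, so the vectors $y_a=Xp_a/\|p_a\|$ are independent $N(0,I_L/L)$ vectors. On our event their Gram matrix is at least $\frac12I_{K'}$. With $N=\binom{K'}2$, inequality (10) implies

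$$\sum_{a<b}\sqrt L\,|\langle y_a,y_b\rangle|\le\tau N,\qquad\tau=C'r\sqrt{\ln(1/r)}, \tag{12}$$

for an absolute constant $C'$.

Condition on $y_1,\dots,y_{b-1}$, and suppose that their Gram matrix is at least $\frac12I_{b-1}$. The vector $(\sqrt L\langle y_a,y_b\rangle)_{a<b}$ is Gaussian with that covariance, so its density is at most one. Integrate successively over $b=K',\dots,2$. The probability that (12) and the Gram bound both hold is then at most the volume of the $\ell_1$ ball in (12), namely

$$\frac{(2\tau N)^N}{N!}\le(2e\tau)^N=\exp\Big(-\big(\tfrac12(1+\epsilon)^2+o(1)\big)M\ln M\Big).$$

A union bound over (11) completes the proof. ∎

Combining these propositions gives the main result.

**Theorem 1** *Let $X\in\mathbb R^{L\times M}$ have independent $N(0,1/L)$ entries, where $M\to\infty$ and $L/M\to\gamma$.*

*(a) If $\gamma<1/2$, then $K^\star(X)=L$ w.h.p.*

*(b) If $1/2<\gamma<\infty$, there are constants $c_\gamma,C_\gamma>0$ such that $c_\gamma\sqrt{M\ln M}\le K^\star(X)\le C_\gamma\sqrt{M\ln M}$ w.h.p.*

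*(c) If $\gamma=\infty$, then $K^\star(X)/\kappa\to1$ in probability.*

*Proof:* Part (a) is immediate from Wendel's formula. The upper bounds are Propositions 2 and 3. Proposition 1 with $\epsilon=1/100$ gives the lower bound in (b). In (c) we have $\ln(1/r)\to\infty$, so (4) equals $(\sqrt{1-11\epsilon}+o(1))\kappa$, and $\epsilon$ is arbitrary. ∎

We now return to the multiview problem.

**Theorem 2** *Fix $I\ge2$, and let each view $X_i$ have the law of $X$, with arbitrary dependence between views.*

*(a) Almost surely, the linear independence constraint qualification (LICQ) holds at every feasible point of (1), and a KKT point exists if and only if $K\le\min_iK^\star(X_i)$.*

*(b) Suppose that $L/M\to\infty$ and that the first $K$ columns are the same in all views. Fix $\epsilon_0>0$. If $1\le K\le(1-\epsilon_0)\kappa$, the optimum of (1) divided by its largest possible value $KI(I-1)$ tends to one in probability. If $K\ge(1+\epsilon_0)\kappa$, then (1) is infeasible w.h.p.*

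*Proof:* (a) Fix a support pattern, and consider $\Phi(Q,X)=Q^\top X^\top XQ$ for $Q$ supported on it. If $\Phi(Q,X)=I_K$, then $Q$ has a left inverse $Q^+$. For symmetric $S$, the perturbation $\dot X=\frac12XQSQ^+$ gives $\dot\Phi=S$. Hence $I_K$ is a regular value of $\Phi$.

By the parametric transversality theorem [20], $I_K$ is a regular value of $\Phi(\cdot,X)$ for almost every $X$. There are finitely many patterns, and the constraints of different views involve different variables, so LICQ follows.

The feasible matrices $X_iQ_i$ form a compact set, because finitely generated cones are closed. A feasible problem therefore has a maximizer, which is a KKT point by LICQ. Conversely, every KKT point is feasible.

(b) Infeasibility follows from Theorem 1. For the other claim, fix a view and take $\epsilon$ small relative to $\epsilon_0$. Let $K_1$ denote the value in (4), so that $K_1/K$ is at least a constant greater than one.

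Permute the first $K_1$ columns uniformly at random and apply Proposition 1. The positions of the $K$ shared features form a uniform subset that is independent of the permuted matrix. Assign to each shared feature its vector $g_a$ if its position lies in $\mathcal A$, and an unused vector of the frame otherwise. This is possible because $|\mathcal A|\ge K$.

W.h.p. all these features have norm at most $1.1$, so each replacement has squared error at most $5$. Given a permuted matrix satisfying these events, the expected total squared error is at most $(4\epsilon+o(1))K$. Since $\epsilon$ is arbitrary, Markov's inequality shows that

$$\min_{Q_i\text{ feasible}}\ \frac1K\|X_iQ_i-X_i(:,1{:}K)\|_F^2\to0$$

in probability. The claim follows from $\mathrm{Tr}(G_i^\top G_j)=K-\frac12\|G_i-G_j\|_F^2$ with $G_i=X_iQ_i$. ∎

## V. CONCLUSION

For white Gaussian views with $L/M$ tending to a limit above $1/2$, nonnegative SUMCOR supports only about $\sqrt M$ components, up to the logarithmic factors determined here. No algorithm can extend KKT convergence to the linear range allowed by the dimension condition in [5], because no KKT point exists there.

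We have not determined the constant for finite $\gamma>1/2$, and we have not treated $\gamma=1/2$ or correlated features within a view. The sharp result for tall views concerns exact whitening, and its iterated logarithm makes it unsuitable as a finite-size formula. The construction proves existence, and we make no claim about its running time.

## APPENDIX A
## PROOF OF PROPOSITION 1

Constants may depend on $\epsilon$, and $\tilde O$ hides powers of $\ln M$. In particular, $T$, $1/\sigma_T$, $K/s_t$ and $K/\sqrt L$ are all $\tilde O(1)$. Call a matrix *negligible* if its Frobenius norm is w.h.p. at most $M^{1/2-c}$ for some constant $c>0$. Write $A\simeq B$ when $A-B$ is negligible. Every matrix of Frobenius norm $\tilde O(\sqrt K)$ is negligible.

**Step 1: The auxiliary process.** Put $\Xi_0=H_0$ and $w_0=1$. Unrolling (6) gives

$$R_t=\sqrt L\sum_{u,v\le t}B_{uv}(\Xi_u^\top\Xi_v-1_{u=v}I_K),\qquad B_{uv}=w_uw_v\prod_{i=\max(u,v)+1}^t(1-\eta_i).$$

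By (5) and induction, $\|B\|_F^2=\sigma_t^2$. Diagonalizing the deterministic symmetric matrix $B$ yields

$$R_t=\sqrt L\sum_{i=0}^t\alpha_i(Z_i^\top Z_i-I_K),\qquad\sum_i\alpha_i^2=\sigma_t^2, \tag{13}$$

where the $Z_i$ are independent copies of $H_0$. Standard Gaussian bounds now show that w.h.p., for all $t\le T$, the entries of $R_t$ are $\tilde O(1)$, $\|H_t\|\le1.1$, and

$$\|V_t\|,\quad\|R_t\|,\quad\sqrt L\|H_T^\top H_t-n_tI_K\|,\quad\sqrt L\|H_T^\top X_0-\sqrt{1-\epsilon}\,I_K\|\quad\text{are }\tilde O(\sqrt K). \tag{14}$$

Fix $a\ne b$ and condition on columns $a,b$ of all the $Z_i$. The pairs $((R_t)_{ad},(R_t)_{bd})$, $d\notin\{a,b\}$, are independent centered Gaussians. Outside an event of probability $O(M^{-10})$, their common covariance is $\sigma_t^2(I_2+\tilde O(L^{-1/2}))$. Bernstein's inequality and a union bound give, for all $a,b$,

$$(R_t^2)_{ab}=K\sigma_t^2(1_{a=b}+\tilde O(K^{-1/2})).$$

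Also, $\|R_tV_tR_t\|/\sqrt L=\tilde O(\sqrt K)$. Hence w.h.p., for all $t,a,b$,

$$(R_tH_t^\top H_tR_t)_{ab}=n_tK\sigma_t^2\big(1_{a=b}+\tilde O(K^{-1/2})\big). \tag{15}$$

**Step 2: The Gram matrix after Stage 2.** When (15) holds at time $t-1$, the means in round $t$ satisfy $\langle\mu_a,\mu_b\rangle=\beta_t^2(1_{a=b}+\tilde O(K^{-1/2}))$, where

$$\beta_t^2=\frac{\eta_t^2K\sigma_{t-1}^2}{4n_{t-1}w_t^2s_t}\le\frac{(1+\epsilon)\eta_tK\sigma_{t-1}^2}{2\sigma_t^2s_t}\le(1-2\epsilon)\ln M\le2(1-2\epsilon)\ln K.$$

This event is determined before round $t$, and on it Lemma 2 applies with $\rho=\tilde O(K^{-1/2})$. Summing over all rounds and using Markov's inequality, we get $\sum_j\|z_j-z_j'\|^2\le M^{1-c}$ w.h.p., for some $c>0$. The weight matrix of each round has orthogonal columns of norm at most $w_t\le1$. Replacing $z_j$ by $z_j'$ therefore changes $\sqrt L$ times the constructed matrix by a negligible amount.

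After this replacement, round $t$ contributes $w_t\Xi_t+D_t\,\mathrm{diag}(\sqrt{N_a/s_t})$. W.h.p. $N_a/s_t=1+\tilde O(K^{-1/2})$ for all $a$ and $t$. Since $\sqrt L\|D_t\|_F=\tilde O(K)$, the diagonal factor causes another negligible error on this scale.

Put $\theta=\sqrt{\epsilon s_0/\pi}$. Column $a$ of the output of Stage 1 differs from column $a$ of $H_0$ by $\bar x/\sqrt L$ times a scalar with mean $-\theta$ and variance $O(1)$. With $D=\sum_tD_t$, the matrix after Stage 2 is therefore

$$G=H_T+D-\frac{\theta}{\sqrt L}\bar x\mathbf 1^\top+\Delta,\qquad\sqrt L\Delta\simeq0. \tag{16}$$

Here $\|D\|=\tilde O(\sqrt{K/L})$ and $\theta\sqrt{K/L}\le\epsilon$. In particular, $\|G\|\le3/2$ and $\|G-H_T\|_F=\tilde O(1)$.

By (14),

$$\sqrt LH_T^\top D\simeq-\tfrac12\sum_t\eta_tR_{t-1},\qquad\sqrt LD^\top D\simeq0,$$

$$\big\|(H_T+D)^\top\bar x-\sqrt{(1-\epsilon)/K}\,\mathbf 1\big\|=\tilde O(\sqrt{K/L}).$$

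Moreover, (6) gives $R_T=V_T-\sum_t\eta_tR_{t-1}$. Expanding (16), we obtain

$$\sqrt L(G^\top G-nI_K)\simeq R_T-\delta J,\qquad\delta=2\theta\sqrt{\frac{1-\epsilon}K}-\frac{\theta^2}{\sqrt L}. \tag{17}$$

Since $\theta/\sqrt K=(1+o(1))\epsilon\sqrt M/(\sqrt{2\pi}K)$, we have

$$4\delta_*\le\frac{\epsilon\sqrt M}{2K}\le\delta\le\frac{\epsilon\sqrt M}K. \tag{18}$$

**Step 3: The input to Stage 4.** We show that w.h.p. the matrix entering Stage 4, again denoted by $G$, satisfies

$$\|\Theta\|_F^2\le\frac M{\ln^{10}M},\qquad\|G^\top G-nI_K\|\le2\epsilon,\qquad\|G-X_0\|_F^2\le3\epsilon K. \tag{19}$$

*Case $L\ge M\ln^2M$.* Here $r=(\ln M)^{-1/2}$, so (18) gives $\delta/\sigma_T\ge4(\ln M)^{\epsilon/2}$. Condition on column $a$ of every $Z_i$ in (13). For $b\ne a$, the entry $(R_T)_{ab}$ is centered Gaussian. W.h.p. its conditional variance is at most $2\sigma_T^2$, simultaneously for all $a$. When this bound holds,

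$$\mathbb E\big[((R_T)_{ab}-\delta/2)_+^2\ \big|\ \text{column }a\text{ of each }Z_i\big]\le\exp(-(\ln M)^\epsilon).$$

Markov's inequality, (17) and (18) give the first bound in (19).

*Case $L<M\ln^2M$.* Condition on Stages 1 and 2. Gaussian integration gives $\mathbb E[\ell_a(z)z]=\mu_a$. The output of Stage 3 is therefore $G'+F$, where

$$G'=G+\frac U{\sqrt L},\qquad f_a=\frac\lambda{m\sqrt L}\sum_jy_{ja},\qquad y_{ja}=\ell_a(z_j)z_j-\mu_a,$$

and the $y_{ja}$ are centered.

We have $\|U\|=\tilde O(\sqrt K)$ and $\|G-H_T\|_F=\tilde O(1)$. Thus $G^\top U\simeq H_T^\top U\simeq-R_T/2$ and $U^\top U/\sqrt L\simeq0$. By (17),

$$\sqrt L(G'^\top G'-nI_K)\simeq-\delta J.$$

By (15), $\|\mu_a\|^2\le(\ln M)/30$ and $\langle\mu_a,\mu_b\rangle=\tilde O(K^{-1/2})$ for $a\ne b$. Another Gaussian integration gives

$$\mathbb E\,y_{ja}y_{jb}^\top=e^{\langle\mu_a,\mu_b\rangle}\big(I_L+(\mu_a+\mu_b)(\mu_a+\mu_b)^\top\big)-\mu_a\mu_b^\top. \tag{20}$$

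In particular, $\|\mathbb E\,y_{ja}y_{ja}^\top\|\le M^{1/20}$. The identity $\mathbb E[\ell_a^4\|z\|^4]=e^{6\|\mu_a\|^2}\mathbb E\|z+4\mu_a\|^4$ likewise gives $\mathbb E\|y_{ja}\|^4=O(M^{1/5}L^2)$.

Each entry of $\sqrt LG'^\top F$ has second moment $O(\lambda^2M^{1/20}/m)=\tilde O(M^{-9/20})$. This matrix is therefore negligible.

Next put $\delta'=\lambda^2\sqrt L/m$. In the present case $\sigma_T^2\le1.01\epsilon^4\sqrt{M/L}$, so

$$\delta'\le\frac{11\epsilon^3K}{\sqrt M\ln M}\le\frac{11\epsilon^3\sqrt M}K\le\frac\delta2.$$

Consider the entries

$$\sqrt L\langle f_a,f_b\rangle=\frac{\delta'}{mL}\sum_{j,l}\langle y_{ja},y_{lb}\rangle.$$

By (20), their means are $\delta'(1+\tilde O(K^{-1/2}))$ for $a\ne b$, and at most $\delta'M^{1/20}$ for $a=b$. The sum over $j=l$ has variance $O(mM^{1/5}L^2)$. In the sum over $j\ne l$, terms belonging to different unordered pairs are uncorrelated, so its variance is $O(m^2LM^{1/10})$. Each entry thus has variance $O(M^{-4/5})$, and $\sqrt LF^\top F\simeq\delta'J$.

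The output $G$ of Stage 3 consequently satisfies

$$\sqrt L(G^\top G-nI_K)\simeq-(\delta-\delta')J. \tag{21}$$

Since $\delta-\delta'\ge2\delta_*$, the matrix $\Theta$ is negligible. This proves the first bound in (19). The same estimates give $\|F\|_F^2=o(K)$ w.h.p.

In both cases, (17) or (21) gives $\|G^\top G-nI_K\|\le\delta K/\sqrt L+o(1)\le2\epsilon$. Finally, $\|G-H_T\|_F^2=o(K)$, and $H_T-X_0$ has independent centered Gaussian entries of variance at most $(2\epsilon+\epsilon^2)/L$. This completes the proof of (19).

**Step 4: Repair.** By (19) and $M\le K^2$, at most $K/\ln^4M$ columns are discarded. Also $\|v_a\|\le\|\Theta(:,a)\|$.

Stage 4 adds $(v_a+\chi_a)/\sqrt L$ to column $a\in\mathcal A$. Given the past, the $\chi_a$ are independent and centered. They are sub-Gaussian in every direction with parameter

$$O(\|v_a\|/\sqrt s)=O(\ln^{-5/2}M),$$

because $s\ge\epsilon K/(5\ln M)$. The usual net bound shows that w.h.p. the matrix with columns $\chi_a$ has norm $O(\sqrt L\ln^{-5/2}M)$. The matrix with columns $v_a$ has Frobenius norm at most $\|\Theta\|_F=o(\sqrt L)$. The whole correction therefore has spectral norm $o(1)$.

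For distinct $a,b\in\mathcal A$, the new inner product multiplied by $\sqrt L$ equals

$$\big(\sqrt L\langle g_a,g_b\rangle-\Theta_{ab}\big)+\langle g_a,\chi_b\rangle+\langle\chi_a,g_b\rangle+\frac{\langle v_a+\chi_a,v_b+\chi_b\rangle}{\sqrt L}.$$

The first term is at most $-\delta_*$. The definition of $\mathcal A$ gives $|\langle v_a,v_b\rangle|/\sqrt L=O(\ln^{-5}M)$. By sub-Gaussian tails and a union bound, all terms involving a $\chi$ are $O(\ln^{-2}M)$ w.h.p. For $\langle\chi_a,\chi_b\rangle/\sqrt L$, condition first on $\chi_a$ and use $\|\chi_a\|\le\sqrt L$. Since $\delta_*=\epsilon/(8\sqrt{\ln M})$, all the new inner products are negative.

The new Gram matrix has its eigenvalues in $[1-3\epsilon,1+4\epsilon]$. Lemma 1 therefore applies, and it moves the matrix by at most $2\epsilon$ in spectral norm. The total squared distance to the corresponding columns of $X_0$ is at most

$$(\sqrt{3\epsilon}+2\epsilon+o(1))^2K\le4\epsilon K.\qquad∎$$

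## APPENDIX B
## PROOF OF LEMMA 3

Fix $P,P'$ with $\|P\|_{1,2},\|P'\|_{1,2}\le1$, and let $f(X)=\|P^\top WP'\|_1$. Then $f=\max_\Omega\langle W,P\Omega P'^\top\rangle$, where $\Omega$ ranges over sign matrices. Entry $(j,l)$ of $P\Omega P'^\top$ has magnitude at most $\|P(j,:)\|_1\|P'(l,:)\|_1$. Hence

$$\|P^\top WP'\|_1\le\|W\|_F\|P\|_{1,2}\|P'\|_{1,2}\quad\text{for every matrix }W. \tag{22}$$

Let $\Pi$ be the Frobenius projection onto the convex set $\{\|X\|\le4\}$. By (22), $f\circ\Pi$ is an $8$-Lipschitz function of the standard Gaussian matrix $\sqrt LX$. The tail bound $\mathbb P(\|X\|>1+\sqrt{M/L}+t)\le e^{-Lt^2/2}$ shows that $\Pi X=X$ w.h.p. and that

$$|\mathbb Ef(X)-\mathbb Ef(\Pi X)|\le\sqrt{LM}\ \mathbb E(\|X\|^2-16)_+=o(1).$$

The matrices with at most $k$ nonzero entries per row lie in a union of at most $K^{kM}$ subspaces of dimension at most $kM$. The $\|\cdot\|_{1,2}$ unit ball of each subspace has an $M^{-2}$-net of size at most $(3M^2)^{kM}$. Apply Gaussian concentration to $f\circ\Pi$ for all pairs of net points. Since $\mathbb E\|W\|_F^2=M^2+M$, inequality (22) shows that passing to the net changes $f$ and its mean by $O(1)$ w.h.p. By homogeneity, all such sparse pairs satisfy

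$$\Big|\|P^\top WP'\|_1-\mathbb E\|P^\top WP'\|_1\Big|\le C\sqrt k\,h\,\|P\|_{1,2}\|P'\|_{1,2} \tag{23}$$

w.h.p., for an absolute constant $C$.

For unit vectors $u,v$, the variable $u^\top Wv$ is a normalized sum of independent centered variables. Its variance is $1+\langle u,v\rangle^2$, and its fourth moment is bounded by an absolute constant. By Hölder's inequality, $c_0\le\mathbb E|u^\top Wv|\le\sqrt2$. Together with (23), this proves (7) and the bound

$$\|P^\top WP'\|_1\le\sqrt2K\|P\|_F\|P'\|_F+C\sqrt k\,h\|P\|_{1,2}\|P'\|_{1,2}. \tag{24}$$

To prove (8), apply Maurey's sampling to each nonzero row $y$ of $E$. Draw an index $a$ with probability $|y_a|/\|y\|_1$, and form the vector whose only nonzero entry is $\|y\|_1\,\mathrm{sign}(y_a)$ in position $a$. Replace $y$ by the average of $k$ independent such vectors. The resulting matrix $\tilde E$ has at most $k$ nonzero entries per row and satisfies

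$$\mathbb E\tilde E=E,\qquad\|\tilde E\|_{1,2}=\|E\|_{1,2},\qquad\mathbb E\|\tilde E\|_F^2\le\|E\|_F^2+\|E\|_{1,2}^2/k.$$

Construct $\tilde F$ independently in the same way, and note that $\|\tilde F\|_F\le\|F\|_{1,2}$. With $W$ fixed, Jensen's inequality gives $\|E^\top WF\|_1\le\mathbb E\|\tilde E^\top W\tilde F\|_1$. Inequality (24) now yields (8). ∎
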